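\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Nb}[1]{\mathcal{N}_{#1}}

\begin{document}

\title{On Lumping Markov Random Fields\\ One Vertex at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geiger and Al-Bashabsheh showed that a coordinate-wise function of a positive discrete Markov random field (MRF) on a finite graph is an MRF on that graph if, at each vertex, at most one clique potential distinguishes between states that are merged. We give a simpler proof of this theorem, including its formula for the new potentials. The functions are applied one vertex at a time, and each step only takes a constant factor out of a sum over one variable. As a side result, we show that their sufficient condition for preserving the (finite) entropy of an MRF does not need a chordal graph.
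\end{abstract}

\section{Introduction}

Merging states of a Markov chain usually destroys the Markov property. The exceptions are the subject of the classical theory of \emph{lumpability}~\cite{BR,KS}. Geiger and Al-Bashabsheh~\cite{GA} carried this theory over to Markov random fields (MRFs). Their main theorem~\cite[Prop.~1]{GA} concerns a positive discrete MRF $X=(X_1,\dots,X_N)$ and its image $Y=(g_1(X_1),\dots,g_N(X_N))$. If, for each $i$, at most one clique potential distinguishes between states merged by $g_i$, then $Y$ is an MRF on the same graph, with explicitly given potentials.

In this work, we reduce that theorem to the case in which a single coordinate is transformed. This case is immediate: the new distribution is a sum over one variable, and only one potential varies in that sum. The hypothesis at the other vertices survives the summation, so the step can be repeated. The argument is modeled on variable elimination~\cite{BB,PZ}, and it uses no result of~\cite{GA}.

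Sections~\ref{sec:notation} and~\ref{sec:problem} fix the setting and show the idea on three vertices. Section~\ref{sec:previous} compares it with the original proof and other earlier work. Section~\ref{sec:sufficient} states the theorem, and Section~\ref{sec:info} contains the side result on information preservation. The proofs are collected in Section~\ref{sec:proofs}.

\section{Notation and Preliminaries}\label{sec:notation}

Throughout, $\G$ is an undirected graph on $\V=\{1,\dots,N\}$, $\Nb{i}$ is the set of neighbors of $i$, and $\Cl$ is the set of cliques, singletons included. The random variable $X_i$ takes values in a finite or countable alphabet $\mathcal{X}_i$, and $p_X$ is the probability mass function (PMF) of $X$ on $\mathcal{X}=\prod_i\mathcal{X}_i$. We write $x_A$ for the coordinates in $A\subseteq\V$ and $x_{-i}$ for all coordinates but the $i$th. Entropy is denoted by $H$.

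\begin{defin}
$X$ is a \emph{$\G$-MRF} if $p_{X_i|X_{-i}}=p_{X_i|X_{\Nb{i}}}$ for every $i\in\V$, wherever $p_{X_{-i}}$ is positive.
\end{defin}

A \emph{potential} on a clique $C$ is a real function $\psi_C(x)$ that depends only on $x_C$. We say that $p_X$ \emph{factorizes} if
\begin{equation}\label{eq:factor}
 Z\,p_X(x)=\prod_{C\in\Cl}\psi_C(x),\qquad x\in\mathcal{X},
\end{equation}
for some potentials and a constant $Z\neq0$. We need only the easy half of the Hammersley--Clifford theorem~\cite{HC}, whose standard proof is recalled in Section~\ref{proof:easy}.

\begin{lem}\label{lem:easy}
If $p_X$ factorizes, then $X$ is a $\G$-MRF.
\end{lem}

\section{Problem Statement and Motivating Example}\label{sec:problem}

Fix surjections $g_i\colon\mathcal{X}_i\to\mathcal{Y}_i$, and put $g(x):=(g_1(x_1),\dots,g_N(x_N))$ and $Y:=g(X)$. To \emph{lump vertex $i$} is to replace $X_i$ by $Y_i$. Two problems were posed in~\cite{GA}.

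\begin{problem}[Lumpability]
Given a $\G$-MRF $X$, when is $Y$ a $\G$-MRF?
\end{problem}

\begin{problem}[Information Preservation]
Given a $\G$-MRF $X$, when is $H(Y)=H(X)$?
\end{problem}

As in~\cite{GA}, a function depends on $x_i$ \emph{only via $y_i$} if, for all fixed values of its other arguments, it is constant on each preimage $g_i^{-1}(y_i)$. This includes functions that do not involve $x_i$. Otherwise, it depends on $x_i$ \emph{strictly}.

\begin{example}
On the path with edges $\{1,2\}$ and $\{2,3\}$, let $p_X(x)=\alpha(x_1,x_2)\beta(g_2(x_2),x_3)$ with $\alpha,\beta>0$. Lumping the vertices $1$, $2$, $3$ in turn produces the PMFs
\begin{align*}
 p_{Y_1,X_2,X_3}&=\alpha_1(y_1,x_2)\,\beta(g_2(x_2),x_3),\\
 p_{Y_1,Y_2,X_3}&=\alpha_{12}(y_1,y_2)\,\beta(y_2,x_3),\\
 p_{Y_1,Y_2,Y_3}&=\alpha_{12}(y_1,y_2)\,\beta_3(y_2,y_3),
\end{align*}
where a subscript $i$ on $\alpha$ or $\beta$ records a summation over $x_i\in g_i^{-1}(y_i)$. In each line one factor is summed and the other is carried along.
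\end{example}

\section{Previous Work on Lumpings}\label{sec:previous}

The only earlier proof of the theorem that we know is the one in~\cite[Sec.~VII-A]{GA}. It is elementary, but it sums~\eqref{eq:factor} over the whole preimage $g^{-1}(y)$ at once. For this purpose it first extends the property ``only via $y_i$'' from single coordinates to sets of coordinates. It also divides the cliques into two kinds and partitions the vertices into classes $\V_1,\dots,\V_L$. Finally, it exchanges $L$ nested multivariate sums with a product, using auxiliary configurations outside each class.

Our proof also rests on distributivity, but applies it to one variable only. It needs no statement about sets of coordinates, no vertex classes, and no factorization of nested sums. The new potentials are constructed as functions of $y$, so their well-definedness needs no separate check.

The idea of summing one variable at a time while maintaining a factorization is that of variable elimination; see~\cite{BB,PZ} and the survey~\cite[Sec.~3.2]{Pey}. There, all potentials containing $x_i$ are multiplied together before $x_i$ is summed out, which may create new edges. Such edges also appear in the theory of subfields of MRFs~\cite{PH,Yeung}. When $x_i$ is summed only over a preimage, the potentials that depend on it only via $y_i$ can stay outside the sum.

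The merging of labels in random field models was also studied by van Lieshout and Stoica~\cite{LS}. Hoessly~\cite{Hoe} treats the corresponding problem for Bayesian networks.

\section{Sufficient Conditions for Lumpability}\label{sec:sufficient}

The following is the main theorem of~\cite{GA}. It is stated there for positive $p_X$; for finite alphabets we also allow zeros.

\begin{prop}[{\cite[Prop.~1]{GA}}]\label{prop:main}
Let $p_X$ factorize as in~\eqref{eq:factor}, and let $p_X$ be positive or $\mathcal{X}$ be finite. Suppose that every vertex $i$ lies in a clique $C'(i)$ such that
\begin{equation}\label{eq:hyp}
 \psi_C\text{ depends on }x_i\text{ only via }y_i\text{ for all }C\neq C'(i).
\end{equation}
Then $Y$ is a $\G$-MRF, and $Z\,p_Y(y)=\prod_{C\in\Cl}U_C(y)$ for potentials $U_C$ given by
\begin{equation}\label{eq:U}
 U_C(g(x))=\sum_{x'}\psi_C(x'),
\end{equation}
where $x'_i$ ranges over $g_i^{-1}(g_i(x_i))$ if $C'(i)=C$, and $x'_i=x_i$ otherwise.
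\end{prop}

If $C$ is one of the cliques $C'(i)$, then~\eqref{eq:U} is formula~(11a) of~\cite{GA}. If it is not, the sum has the single term $\psi_C(x)$, which is formula~(11b).

The proof uses~\eqref{eq:hyp} at a vertex only when that vertex is lumped, and earlier steps may have removed a strict dependence by then. The same step therefore yields the classical condition for Markov chains.

\begin{example}
Let $X$ be a Markov chain on a finite alphabet, with potentials $p_{X_1}(x_1)$ and $P(x_{i-1},x_i)$, and let all $g_i$ equal $g_0$. Assume the condition of Kemeny and Snell~\cite[Th.~6.3.2]{KS}, namely that for some matrix $Q$,
\[
 \sum_{a'\in g_0^{-1}(b)}P(a,a')=Q(g_0(a),b)\quad\text{for all }a,b.
\]
Both potentials at an inner vertex may depend on it strictly, so they need not satisfy~\eqref{eq:hyp}. Now lump in the order $N,\dots,1$. When $i<N$ is reached, the potential on $\{i,i+1\}$ has become $Q(g_0(x_i),y_{i+1})$. Hence at most one potential still depends strictly on $x_i$, and step~\eqref{eq:step} below applies. We end with $p_Y(y)=p_{Y_1}(y_1)\prod_{i=2}^N Q(y_{i-1},y_i)$.
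\end{example}

The second sufficient condition of~\cite{GA} already has a one-line proof. We include it for completeness and claim no simplification.

\begin{prop}[{\cite[Prop.~2]{GA}}]\label{prop:IT}
If $X$ is a $\G$-MRF and $H(Y_i|Y_{\Nb{i}})=H(Y_i|X_{\Nb{i}})<\infty$ for all $i$, then $Y$ is a $\G$-MRF.
\end{prop}

\begin{remark}
One cannot obtain Proposition~\ref{prop:main} by verifying this entropy condition, even when the cliques $C'(i)$ are distinct. Take a single edge, binary alphabets, $g_1$ the identity, and $g_2$ constant. Let $\psi_{\{1\}}=\psi_{\{2\}}=1$, and let $\psi_{\{1,2\}}$ be $2$ if $x_1=x_2$ and $1$ otherwise. Then~\eqref{eq:hyp} holds with $C'(1)=\{1\}$ and $C'(2)=\{1,2\}$, but $H(Y_1|Y_2)=H(X_1)>H(X_1|X_2)=H(Y_1|X_2)$. Thus the auxiliary result~\cite[Prop.~3]{GA}, which asserts equality for distinct $C'(i)$, needs a further hypothesis. Propositions~\ref{prop:main} and~\ref{prop:IT} are unaffected.
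\end{remark}

\section{Information-Preserving Lumpings}\label{sec:info}

The second problem can also be treated one vertex at a time.

\begin{prop}\label{prop:info}
Let $X$ be a $\G$-MRF with $H(X)<\infty$.
\begin{itemize}
\item[(a)] If $H(Y)=H(X)$, then $H(X_i|Y_i,X_{\Nb{i}})=0$ for all $i$.
\item[(b)] If the vertices can be numbered so that $H(X_i|Y_i,X_{A_i})=0$ for all $i$, where $A_i:=\Nb{i}\cap\{1,\dots,i-1\}$, then $H(Y)=H(X)$.
\end{itemize}
\end{prop}

This is~\cite[Prop.~4]{GA}, except that (b) is proved there only for chordal graphs, by way of maximum cardinality search and d-separation. The chain-rule bound used for Markov chains in~\cite{GH} suffices, and it works on every graph.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}

Lump the vertices one after another. We show that the current PMF always factorizes, with the constant $Z$ and with potentials that satisfy~\eqref{eq:hyp} at every vertex not yet lumped. At the start, this is the hypothesis.

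Let $i$ be the next vertex and let $\phi_C$ be the current potentials. Hold all other coordinates fixed and omit them from the notation. For $C\neq C'(i)$, the potential $\phi_C$ takes a single value on $g_i^{-1}(y_i)$; call it $\tilde\phi_C(y_i)$. For $C=C'(i)$, put $\tilde\phi_C(y_i):=\sum_{x_i\in g_i^{-1}(y_i)}\phi_C(x_i)$. Taking the constant factors out of the sum gives
\begin{equation}\label{eq:step}
 \sum_{x_i\in g_i^{-1}(y_i)}\ \prod_{C\in\Cl}\phi_C(x_i)=\prod_{C\in\Cl}\tilde\phi_C(y_i),
\end{equation}
and the left side is $Z$ times the PMF after $i$ is lumped. Since $\tilde\phi_C$ comes from $\phi_C$ by fixing or summing $x_i$, a change of another coordinate that never affects $\phi_C$ does not affect $\tilde\phi_C$ either. So $\tilde\phi_C$ is a potential on $C$, and~\eqref{eq:hyp} still holds at the remaining vertices.

After $N$ steps, $p_Y$ factorizes, so $Y$ is a $\G$-MRF by Lemma~\ref{lem:easy}. Each $\psi_C$ has been summed over the preimage at the vertices with $C'(i)=C$, and evaluated at an arbitrary point of the preimage at all others. This is~\eqref{eq:U}.\qed

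\smallskip
\emph{Convergence for infinite alphabets.} Here $p_X>0$, so no $\psi_C$ vanishes. If the $\psi_C$ are positive, each sum defining a new potential is finite, because the left side of~\eqref{eq:step} is at most $Z$ and the other factors are positive. If they have signs, the positive case applied to $|\psi_C|$ and $|Z|$ shows that all sums above converge absolutely.

\subsection{Proof of Lemma~\ref{lem:easy}}\label{proof:easy}

Collect the potentials of the cliques containing $i$ to write $p_X(x)=f(x_i,x_{\Nb{i}})\,h(x_{-i})$. If $p_{X_{-i}}(x_{-i})>0$, then $h(x_{-i})$ is nonzero and cancels:
\[
 p_{X_i|X_{-i}}(x_i|x_{-i})=\frac{f(x_i,x_{\Nb{i}})}{\sum_{a\in\mathcal{X}_i}f(a,x_{\Nb{i}})}.
\]
The right side involves only $x_i$ and $x_{\Nb{i}}$. Averaging over the other coordinates shows that it equals $p_{X_i|X_{\Nb{i}}}(x_i|x_{\Nb{i}})$.\qed

\subsection{Proof of Proposition~\ref{prop:IT}}

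We follow~\cite{GA}. The Markov property of $X$ and data processing give
\[
 H(Y_i|X_{\Nb{i}})=H(Y_i|X_{-i})\le H(Y_i|Y_{-i})\le H(Y_i|Y_{\Nb{i}}).
\]
The two ends are equal and finite, so the last inequality is tight. This means that $Y_i$ and $Y_{-i}$ are independent given $Y_{\Nb{i}}$.\qed

\subsection{Proof of Proposition~\ref{prop:info}}

We use $H(X)-H(Y)=H(X|Y)$. For (a), the pair $(X_i,Y_i)$ is independent of $X_{-i}$ given $X_{\Nb{i}}$, and $Y$ is a function of $(Y_i,X_{-i})$. Hence
\[
 H(X_i|Y_i,X_{\Nb{i}})=H(X_i|Y_i,X_{-i})\le H(X|Y)=0.
\]
For (b), apply the chain rule and drop conditioning variables:
\begin{align*}
 H(X|Y)&=\sum_{i=1}^N H(X_i|Y,X_1,\dots,X_{i-1})\\
 &\le\sum_{i=1}^N H(X_i|Y_i,X_{A_i})=0.
\end{align*}
Thus $H(Y)=H(X)$.\qed

\begin{thebibliography}{99}

\bibitem{BR} C.~J. Burke and M.~Rosenblatt, ``A Markovian function of a Markov chain,'' \emph{Ann. Math. Statist.}, vol.~29, pp.~1112--1122, 1958.

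\bibitem{KS} J.~G. Kemeny and J.~L. Snell, \emph{Finite Markov Chains}. Springer, 1976.

\bibitem{GA} B.~C. Geiger and A.~Al-Bashabsheh, ``On functions of Markov random fields,'' arXiv:2005.13908, 2020.

\bibitem{BB} U.~Bertel\`e and F.~Brioschi, \emph{Nonserial Dynamic Programming}. Academic Press, 1972.

\bibitem{PZ} D.~Poole and N.~L. Zhang, ``Exploiting contextual independence in probabilistic inference,'' \emph{J. Artif. Intell. Res.}, vol.~18, pp.~263--313, 2003.

\bibitem{HC} J.~M. Hammersley and P.~Clifford, ``Markov fields on finite graphs and lattices,'' unpublished manuscript, 1971.

\bibitem{Pey} N.~Peyrard \emph{et al.}, ``Exact and approximate inference in graphical models: variable elimination and beyond,'' arXiv:1506.08544, 2015.

\bibitem{PH} P.~P\'erez and F.~Heitz, ``Restriction of a Markov random field on a graph and multiresolution statistical image modeling,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, pp.~180--190, 1996.

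\bibitem{Yeung} R.~W. Yeung, A.~Al-Bashabsheh, C.~Chen, Q.~Chen, and P.~Moulin, ``On information-theoretic characterizations of Markov random fields and subfields,'' arXiv:1608.03697, 2016.

\bibitem{LS} M.~N.~M. van Lieshout and R.~S. Stoica, ``A note on pooling of labels in random fields,'' \emph{Statist. Probab. Lett.}, vol.~80, pp.~1431--1436, 2010.

\bibitem{Hoe} L.~Hoessly, ``Reductions of discrete Bayesian networks via lumping,'' arXiv:2402.05513, 2024.

\bibitem{GH} B.~C. Geiger and C.~Hofer-Temmel, ``Graph-based lossless Markov lumpings,'' arXiv:1509.06580, 2015.

\end{thebibliography}

\end{document}
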